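# IDENTIFIED BUT NOT ESTIMABLE: THE LIMITS OF CONSISTENCY WHEN OUTCOME PROXIES ARE MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Missingness at random (MAR) with observation positivity identifies the full-data law. One might therefore expect that any consistent complete-data method can be corrected for missingness. We show that this fails for proximal causal inference, and we characterize when consistent estimation is possible. The characterization covers models with densities uniformly bounded above and below, in which missingness may depend in an unknown way on a continuous auxiliary variable. It is a necessary and sufficient topological condition for a parameter to have a pointwise consistent estimator. When the law of the fully observed analysis variables is fixed, the condition is continuity in total variation. We then study a proximal model with binary treatment and outcome, categorical proxies with at least four levels, one continuous covariate, and an unknown number of latent classes. Its causal mean is consistently estimable from complete data. When the outcome proxy is MAR with an unknown continuous propensity, no estimator is consistent, however small the missing fraction. Requiring a Hölder propensity of unknown order restores consistency, but the loss in sample size is not polynomially bounded. For binary treatment and bounded outcomes, a known bound on the outcome bridge also restores consistency.

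## 1 INTRODUCTION

Proximal causal inference uses two proxies of an unmeasured confounder to identify a causal mean (Miao et al., 2018; Cui et al., 2024). The mean is the population average of a bridge function, which solves a conditional moment equation. Flexible estimators solve this inverse problem by regularization (Xu et al., 2021; Kompa et al., 2022).

The ProxMAR framework (Anonymous, 2026) extends these estimators to outcome proxies that are missing at random (Rubin, 1976). It recovers the required moments by imputation or weighting and passes them to a bridge learner. Its consistency theorems also assume envelope, separation or inverse-stability conditions that do not follow from identification. This leaves a basic question open. If a causal mean is consistently estimable from complete data, is it still estimable under MAR and positivity?

We show that the answer is no, for every estimator. Complete data determine each moment at the known rate $n^{-1/2}$, so regularization can be removed more slowly than the noise decays. Under an unknown MAR mechanism, each moment can still be recovered, but at no known rate. An estimator then cannot decide whether a weak association between the proxies comes from a further confounder or from selection that it has not yet corrected. The two explanations can imply very different causal means.

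Robins & Ritov (1997) showed that a MAR mean has no *uniformly* consistent estimator without smoothness, although pointwise consistent estimators exist. We use their idea of hiding selection at a fine scale, and the random-sign version of it in Robins et al. (2009). Our conclusion excludes *pointwise* consistency. It is an analogue of the theorem of Bakushinskii (1984) that an ill-posed equation cannot be regularized without knowing the noise level.

Topological criteria for consistency with complete data are due to Le Cam & Schwartz (1960) and Dembo & Peres (1994). Boeken et al. (2026) and Sutherland (2026) use Baire category, as we do, to prove pointwise impossibility results for conditional independence tests. Maclaren & Nicholson (2019) and Graham & Rotnitzky (2026) study discontinuous causal and inverse-problem parameters and the resulting limits on stability and inference. With complete data, however, discontinuity does not by itself prevent consistency. Positive results under MAR, such as those of Chérief-Abdellatif & Näf (2026), estimate the full-data law, which does not settle the question for its discontinuous functionals.

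We make three contributions. First, under uniform density bounds, we characterize the parameters that are consistently estimable under an unknown MAR mechanism (Theorem 1). Second, in a latent-class proximal model with sufficiently many proxy levels, we show that missingness alone destroys consistency. An estimator that works for polynomial nuisance functions must, for generic continuous ones, oscillate over the whole interval of values that are possible without proxies (Theorem 2). A quantitative obstruction remains for Hölder nuisances (Theorem 3). Third, we show that a known propensity rate or a known bridge bound restores consistency (Theorem 4).

## 2 PROBLEM FORMULATION AND ESTIMABILITY

We first state the identification conditions and a simple model that satisfies them. We then define estimability under MAR.

### 2.1 Causal target and a latent-class model

Let $A\in\{0,1\}$ be the treatment, $Y$ a bounded outcome, $X$ the covariates and $U$ the unmeasured confounder. Let $Z$ and $W$ be the treatment and outcome proxies. All state spaces are standard Borel. The target is $\beta=\mathbb E\{Y(1)\}$.

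**Assumption 1** (Proximal conditions). For $a\in\{0,1\}$:

(i) $Y=Y(A)$, $Y(a)\perp\!\!\!\perp A\mid(U,X)$, and $\Pr(A=a\mid U,X)>0$.

(ii) $W\perp\!\!\!\perp(A,Z)\mid(U,X)$ and $Y\perp\!\!\!\perp Z\mid(A,U,X)$.

(iii) Some bounded $h_a$ satisfies $\mathbb E\{Y-h_a(W,X)\mid A=a,Z,X\}=0$.

(iv) For almost every $x$ and square-integrable $v$, $\mathbb E\{v(U)\mid Z,A=a,X=x\}=0$ implies $v(U)=0$.

Under these conditions, every bounded solution $h$ of (iii) at $a=1$ satisfies
$$\beta=\mathbb E\{h(W,X)\}\tag{1}$$
(Miao et al., 2018; Anonymous, 2026, Appendix A.4).

Write $L^+=(X,A,Z,Y)$, and let $\delta$ indicate that $W$ is observed. The data are $n$ independent copies of $(L^+,\delta,\delta W)$.

**Assumption 2** (MAR and positivity). $W\perp\!\!\!\perp\delta\mid L^+$, and $e(L^+):=\Pr(\delta=1\mid L^+)\ge\varepsilon$ for some $\varepsilon>0$.

Our lower bounds use the following model. Fix $d\ge4$ and $e_0\in(0,1)$, and put $B=(A,Z,Y)$.

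A **$k$-class core** is a strictly positive law of $(U,A,Z,Y)$ on $\{1,\dots,k\}\times\{0,1\}\times\{1,\dots,d\}\times\{0,1\}$ with $Z\perp\!\!\!\perp Y\mid(U,A)$. Write
$$\pi_{u,a}=\Pr(U=u,A=a),\qquad \zeta_{u,a}=\Pr(Z=\cdot\mid u,a),\qquad m_{u,a}=\mathbb E(Y\mid u,a).$$
For each $a$, the vectors $\zeta_{1,a},\dots,\zeta_{k,a}$ must be linearly independent.

A **nuisance** is a pair $(\Gamma,e)$ of functions that are continuous in $x\in[0,1]$. For each $x$, the vectors $\Gamma_1(x),\dots,\Gamma_k(x)$ are linearly independent, strictly positive probability vectors in $\mathbb R^d$. The propensity satisfies $e_0<e(x,b)<1$.

Draw $X$ uniformly and independently of the core. Given these variables, draw $W\sim\Gamma_U(X)$ and $\delta\sim\mathrm{Bernoulli}\{e(X,B)\}$ independently. Potential outcomes are obtained by thresholding an independent uniform variable at $m_{U,a}$. Let $\mathcal M_k$ be the resulting set of laws, and let $\mathcal M=\bigcup_k\mathcal M_k$.

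Every law in $\mathcal M$ satisfies Assumptions 1 and 2. Independence of the $\zeta_{u,a}$ gives completeness. Independence of the $\Gamma_u(x)$ gives a continuous solution of $\langle h_a(\cdot,x),\Gamma_u(x)\rangle=m_{u,a}$. The missing fraction is below $1-e_0$, and $\beta=\mathbb E(m_{U,1})$ depends only on the core. Without proxies, $\beta$ is known only to lie in the interval of Manski (1990),
$$I=\big[\mathbb E(AY),\ \mathbb E(AY)+\Pr(A=0)\big].$$

### 2.2 Observed data and recovery without a rate

For the general theory, let $B$ be any fully observed analysis variable and $W$ any partially observed one. Let $V\in[0,1]$ be a fully observed auxiliary variable, and set $L^+=(V,B)$. Let $\Theta$ be a set of laws of $(B,W)$, and let $\psi$ map $\Theta$ into a separable metric space with metric $\rho$. Estimators may be randomized. Consistency always means convergence in probability at a fixed law.

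**Definition 1.** The parameter $\psi$ is *MAR-estimable* if one estimator is consistent for $\psi(P)$ under every law of $(V,B,W,\delta)$ that satisfies Assumption 2 and has $(B,W)$-marginal $P\in\Theta$.

The full-data law itself can be recovered on increasingly fine partitions. Let $\mathcal A_n$ be nested finite partitions of the range of $L^+$ that generate its Borel sets. Let $\mathcal H_n$ be finite partitions of the range of $(L^+,W)$ that refine $\mathcal A_n$ and have $o(n)$ cells. Define $\widehat P$ by dividing the empirical mass of each cell of $\mathcal A_n$ equally among its complete records. A cell with no complete record receives no mass.

**Proposition 1** (Recovery). *Under Assumption 2, $\sum_{H\in\mathcal H_n}|\widehat P(H)-\Pr(H)|\to0$ in probability.*

This standard fact is proved in Appendix A. It supplies no rate.

## 3 ESTIMATORS WITH ADDITIONAL INFORMATION

We define three estimators against which the impossibility results can be compared. Each uses information that Assumptions 1 and 2 do not provide.

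### 3.1 Complete data

In $\mathcal M$, suppose that $W$ is always observed. We use the treatment bridge of Cui et al. (2024). For $g\in\mathbb R^d$, define
$$\Psi(g)(w,x)=\mathbb E\big[\{Ag(Z)-1\}\mathbf 1\{W=w,X\le x\}\big].$$
Let $\widehat\Psi$ be its empirical version, and set
$$\widehat g\in\arg\min_g\big\{\|\widehat\Psi(g)\|_\infty+n^{-1/4}\|g\|_\infty\big\},\qquad \widehat\beta_{\rm full}=\frac1n\sum_iA_iY_i\,\widehat g(Z_i).\tag{2}$$

### 3.2 A known propensity rate

Suppose that an estimator $\widehat e$ based on $n$ records satisfies
$$\int|\widehat e-e|\,dP_{L^+}=O_p(r_n)\quad\text{for a known sequence }r_n\to0.\tag{3}$$
We may assume $1/n\le r_n\le1$. Among $n$ further records, retain each complete one with probability $\sqrt{r_n}/\max\{\widehat e(L^+),\sqrt{r_n}\}$. Apply a complete-data estimator to the first $\lfloor r_n^{-1/4}\rfloor$ retained records, returning a default value if there are too few.

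### 3.3 A known bridge bound

Suppose that some bridge satisfies $|h_1|\le M$, with $M$ known. Let $S_1,S_2,\dots$ enumerate a generating algebra for $(Z,X)$, and define
$$\mathcal R(h)=\sum_l2^{-l}\Big|\mathbb E\big[A\,\mathbf 1\{(Z,X)\in S_l\}\{Y-h(W,X)\}\big]\Big|.$$
Let $\mathcal G_n$ be nested finite generating partitions for $(W,X)$. Choose $\mathcal H_n$ to refine also $\mathcal G_n$, the value of $A$, the sets $S_1,\dots,S_{l_n}$ with $l_n\to\infty$, and a grid for $Y$ with vanishing mesh. Slow refinement keeps $|\mathcal H_n|=o(n)$.

Let $\widehat h$ minimize the $\widehat P$-version of $\mathcal R$ over the $\mathcal G_n$-step functions bounded by $M$. Set $\widehat\beta_M=\int\widehat h\,d\widehat P$. This is a quasi-solution in the sense of Ivanov (1962).

## 4 STATISTICAL PROPERTIES

We begin with the general characterization and then turn to the proximal causal mean.

**Estimable parameters under MAR.** We use the following condition.

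**Assumption 3** (Density bounds). There are a probability measure $\mu(db,dw)=\mu_B(db)\mu(dw\mid b)$ and a constant $c\in(0,1)$ such that $c\le dP/d\mu\le1/c$ for all $P\in\Theta$.

Write $dP/d\mu=f(b)q(w\mid b)$, and identify $P$ with $(f,q)\in\mathcal F\times\mathcal Q$. Here $\mathcal F$ is the set of $\mu_B$-densities with values in $[c,1/c]$. It carries the *weak* topology, in which $f_j\to f$ means $\int_Sf_j\,d\mu_B\to\int_Sf\,d\mu_B$ for every Borel set $S$. The set $\mathcal Q$ consists of conditional densities with values in $[c^2,c^{-2}]$. It carries the $L_1(\mu)$ distance.

**Theorem 1.** *Under Assumption 3, $\psi$ is MAR-estimable if and only if, for every $\eta>0$, there are weakly closed sets $F_i\subseteq\mathcal F$ and open sets $G_i\subseteq\mathcal Q$, $i\in\mathbb N$, such that*
$$\Theta\subseteq\bigcup_i(F_i\times G_i),\qquad \operatorname{diam}\psi\big(\Theta\cap(F_i\times G_i)\big)\le\eta\quad\text{for all }i.\tag{4}$$

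The fully observed factor enters through closed sets, and the partially observed factor through open sets. When $W$ is constant, only closed sets remain. For a two-valued $\psi$, this recovers the $F_\sigma$ criterion of Dembo & Peres (1994), which allows many discontinuous parameters. In the directions affected by missingness, no discontinuity is allowed.

**Corollary 1.**

*(a) Suppose Assumption 3 holds and all laws in $\Theta$ have the same $B$-marginal. Then $\psi$ is MAR-estimable if and only if it is continuous in total variation.*

*(b) Let $\Theta$ be arbitrary and $\psi$ be MAR-estimable. Suppose $P_j,P\in\Theta$ have the same $B$-marginal, $c\le dP_j/dP\le1/c$ for a fixed $c>0$, and $P_j\to P$ in total variation. Then $\psi(P_j)\to\psi(P)$.*

For example, when $W$ is binary, no test of $\Pr(W=1)=1/2$ has error probability tending to zero at every MAR law.

As a second example, let $W$ be a variable with unknown density $p$ plus independent standard Gaussian noise. Complete data allow $L_1$-consistent estimation of every $p$ (Devroye, 1989), but $p$ is not MAR-estimable. To see this, take $p$ standard Gaussian and $p_j(s)=p(s)\{1+\frac12\sin(js)\}$. The laws of $W$ satisfy the hypotheses of (b) by the Riemann–Lebesgue and Scheffé lemmas, whereas $\|p_j-p\|_1\to1/\pi$. Theorem 1 and Corollary 1 are proved in Appendix B.

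**Inconsistency for the proximal causal mean.** The model $\mathcal M$ restricts the role of $X$ and requires continuous nuisances, so it needs a separate argument. A set is *comeager* if it contains a countable intersection of dense open sets.

**Theorem 2.**

*(a) With complete data, $\widehat\beta_{\rm full}$ is consistent at every law in $\mathcal M$.*

*(b) Let $k\ge2$ and $d\ge3k-2$. Let $\widehat\beta_n$ be an observed-data estimator that is consistent at every law in $\mathcal M_{2k}$ whose nuisance is polynomial in $x$. Fix any $k$-class core for which $m_{u,1}$ is not constant in $u$. For a comeager set of nuisances in the supremum norm, every point of $I$ is the limit in probability of a subsequence of $\widehat\beta_n$.*

*In particular, for every $d\ge4$ and $e_0\in(0,1)$, no observed-data estimator is consistent on $\mathcal M_2\cup\mathcal M_4$.*

The oscillation in (b) occurs at a single fixed law, at which $\beta$ is identified and the bridge is bounded. The offending nuisances are dense. They can therefore be taken uniformly close to a mechanism that is missing completely at random. Adding independent uniform noise on $(0,1)$ to each proxy gives the same impossibility with continuous proxies.

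There is no conflict with the ProxMAR theorems, which impose further conditions. Theorem 2 shows that every method needs some further condition, even in a model where complete data need none.

**The cost of unknown smoothness.** Assuming Hölder nuisances of unknown order permits consistency, as Theorem 4 shows. It does so at a cost.

**Theorem 3.** *Let $k$, $d$ and the core be as in Theorem 2(b), with causal mean $\beta$. Let $\gamma\in(0,1)$. Suppose that $\widehat\beta_n$ is consistent at this core for every $\gamma$-Hölder nuisance. Fix $t\ne\beta$ in the interior of $I$.*

*Then there are constants $N,C,\sigma_0$ and laws $P_\sigma\in\mathcal M_{2k}$, $0<\sigma<\sigma_0$, with polynomial nuisances and causal mean $t$, such that*
$$P_\sigma\big(|\widehat\beta_n-t|>|t-\beta|/2\big)\ge\tfrac12\qquad\text{for }N\le n\le\sigma^{-1/(4\gamma)}/C.\tag{5}$$
*On the same laws, the complete-data estimator satisfies*
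$$\inf_{0<\sigma<\sigma_0}P_\sigma\big(|\widehat\beta_{\rm full}-t|\le C\sigma^{-2}n^{-1/4}\big)\to1.\tag{6}$$

Thus $n\gg\sigma^{-8}$ complete records suffice, whatever $\gamma$ is. An estimator that is consistent for all Hölder orders satisfies (5) for every $\gamma$, on a family depending on $\gamma$. No polynomial in the complete-data sample size bounds the sample size that it needs, even at laws with polynomial nuisances. Appendix C proves Theorems 2 and 3.

**Restoring consistency.** Either kind of prior information in Sections 3.2 and 3.3 removes the obstruction.

**Theorem 4.** *Suppose Assumption 2 holds.*

*(a) If (3) holds and the complete-data estimator is consistent, then the estimator of Section 3.2 is consistent. In particular, one estimator of $\beta$ is consistent at all laws in $\mathcal M$ whose propensity is Hölder of some order.*

*(b) If Assumption 1 holds with $|h_1|\le M$, then $\widehat\beta_M\to\beta$ in probability.*

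Part (a) accepts any known rate, however slow. Part (b) allows arbitrary covariates and proxies, and requires no smoothness, bridge uniqueness or separation condition. It agrees with the role of norm bounds in restoring continuity in Graham & Rotnitzky (2026). By Theorem 2, the existence of a bound is not enough: it must be known. The proof is in Appendix D.

## 5 DISCUSSION

MAR preserves identification, but it need not preserve consistent estimability. Parameters that are continuous in total variation survive an unknown mechanism. Parameters obtained by solving an ill-posed equation, or by deciding whether an exact constraint holds, may not. For these, consistent estimation of the nuisance functions is an insufficient justification for a missing-data correction.

The negative results carry over to every larger model, including models in which both proxies may be missing. The equivalence in Theorem 1 is proved for one missing block and uniform density bounds. We leave open its form for nonmonotone patterns and unbounded density ratios, and the optimal exponents in Theorem 3.

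## A RECOVERY AND WEAK LIMITS

### A.1 Proof of Proposition 1

*Proof.* Put $e_n=\mathbb E(e\mid\mathcal A_n)\ge\varepsilon$. For $H\in\mathcal H_n$ contained in $C\in\mathcal A_n$, define
$$\bar P(H)=\Pr(C)\Pr(H\mid C,\delta=1).$$
By MAR, $\bar P(H)=\mathbb E(\mathbf 1_H\,e/e_n)$. Martingale convergence gives
$$\sum_H|\bar P(H)-\Pr(H)|\le\varepsilon^{-1}\mathbb E|e-e_n|\to0.$$

The quantity $\widehat P(H)$ is the empirical version of $\bar P(H)$. For nonnegative vectors $v,v'$,
$$\|v\|_1\,\Big\|\frac{v'}{\|v'\|_1}-\frac v{\|v\|_1}\Big\|_1\le2\|v'-v\|_1,$$
where $0/0=0$. Apply this within each $C$, and use $\Pr(C)\le\Pr(C,\delta=1)/\varepsilon$. With $\mathbb P_n$ the empirical measure, we obtain
$$\sum_H|\widehat P(H)-\bar P(H)|\le\sum_C|(\mathbb P_n-\Pr)(C)|+\frac2\varepsilon\sum_H|(\mathbb P_n-\Pr)(H,\delta=1)|.$$
By Cauchy–Schwarz, the right side has mean at most $(1+2/\varepsilon)\sqrt{|\mathcal H_n|/n}\to0$. □

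### A.2 Weak limits of sampling laws

**Lemma A.1.** *Let $p_j$ be uniformly bounded probability densities with respect to a finite measure $\nu$, converging weakly to $p$. For fixed $n$, the probability that a randomized statistic of $n$ independent observations lies in a given measurable set converges to its probability under $p$.*

*Proof.* The probability is $\int\varphi\,p_j^{\otimes n}\,d\nu^n$ for a measurable $\varphi$ with values in $[0,1]$. Convergence holds when $\varphi$ is the indicator of a rectangle. Linear combinations of these indicators are dense in $L_1(\nu^n)$, and the product densities are uniformly bounded. □

## B CHARACTERIZATION OF ESTIMABLE PARAMETERS

### B.1 Sufficiency in Theorem 1

*Proof.* **Estimating the two factors.** Let $S_l$ enumerate a generating algebra for $B$. The weak topology on $\mathcal F$ is metrized by
$$d_w(P_B,P_B')=\sum_l2^{-l}|P_B(S_l)-P_B'(S_l)|.$$
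The empirical law $\mathbb P_{n,B}$ satisfies $d_w(\mathbb P_{n,B},f)=O_p(n^{-1/2})$.

Let $\mathcal H_n$ also refine nested finite generating partitions for $(B,W)$. Let $\widehat p$ be the histogram of $\widehat P$ on those partitions, relative to $\mu$. Proposition 1 and martingale convergence give $\|\widehat p-fq\|_1\to0$ in probability. Put $\widehat f=\int\widehat p\,\mu(dw\mid b)$ and $\widehat q=\widehat p/\max(\widehat f,c)$. Since
$$|\widehat q-q|\le c^{-1}\big(|\widehat p-fq|+q|\widehat f-f|\big),$$
we have $\|\widehat q-q\|_1\to0$ in probability.

**Attaining a fixed accuracy.** Fix $\eta$. Each $G_i$ in (4) is a countable union of balls whose doubles lie in $G_i$. After re-indexing, we have sets $F_i\times\mathrm{Ball}(q_i,r_i)$ that cover $\Theta$. We also have points $y_i$ such that $\rho(\psi,y_i)\le\eta$ on $\Theta\cap\{F_i\times\mathrm{Ball}(q_i,2r_i)\}$.

Following the enumeration method of Dembo & Peres (1994), return $y_i$ for the first $i\le n$ such that
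$$d_w(\mathbb P_{n,B},F_i)\le n^{-1/4},\qquad\|\widehat q-q_i\|_1<r_i.$$
Return $y_1$ if there is none.

Some index $i_0$ has $(f,q)\in F_{i_0}\times\mathrm{Ball}(q_{i_0},r_{i_0})$, and it passes with probability tending to one. Each $i<i_0$ with $(f,q)\notin F_i\times\mathrm{Ball}(q_i,2r_i)$ fails with probability tending to one. Indeed, either $d_w(f,F_i)>0$ or $\|q-q_i\|_1\ge2r_i$. The error is therefore at most $\eta$ with probability tending to one.

**Combining accuracies.** Let $T_l$ be this estimator for $\eta=2^{-l}$. Let $\widehat l$ be the largest $l\le n$ such that $\rho(T_i,T_j)\le2^{-i}+2^{-j}$ for all $i,j\le l$. For each fixed $l$, with probability tending to one, $\widehat l\ge l$ and $\rho\{T_{\widehat l},\psi(P)\}\le3\cdot2^{-l}$. Hence $T_{\widehat l}$ is consistent. □

### B.2 Necessity in Theorem 1

*Proof.* Let $\widehat\psi_n$ be consistent, and fix $\eta>0$. Put
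$$\alpha=c^4,\qquad e_*=\alpha/(1+\alpha).$$

**Links and templates.** A *link* is a pair $(\kappa,e)$, where $\kappa(v\mid b,w)$ is a conditional Lebesgue density of $V$ and $e_*^2\le e(v,b)\le1$. Give links the distance
$$\|\kappa-\kappa'\|_{L_1(dv\times\mu)}+\|e-e'\|_{L_1(dv\times\mu_B)}.$$
They form a complete separable metric space. For fixed $(f,q)$, the observed-data law is continuous in total variation as a function of the link, by dominated convergence.

Consider links for which $\kappa$ is bounded and vanishes for all $v$ in some interval $[0,\lambda]$ with $\lambda>0$. These are dense: truncate $\kappa$, delete its part near zero, and spread the lost mass uniformly over $[1/2,1]$. Fix a countable dense family of them. A *template* $\tau=(\kappa,e,\lambda)$ is a member of this family together with a rational $\lambda>0$ such that $\kappa=0$ on $J=[0,\lambda]$.

For a measurable $\theta(b,w)\in[0,1]$, let $Q_\tau(f,q,\theta)$ be the following observed-data law. Draw $(B,W)$ from $fq$. Draw $V$ uniformly on $J$ with probability $\theta$, and from $\kappa$ otherwise. Use the propensity $e_*$ on $J$ and $e$ off $J$. This law satisfies Assumption 2. Its densities are
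$$\begin{aligned}
\delta=1:&\quad q\big\{(f-f\theta)\kappa e+f\theta\,e_*\mathbf 1_J/\lambda\big\},\\
\delta=0:&\quad\int q\big\{(f-f\theta)\kappa(1-e)+f\theta(1-e_*)\mathbf 1_J/\lambda\big\}\,\mu(dw\mid b).
\end{aligned}\tag{7}$$

**Step 1: uniformity on a ball.** Fix $P=(f,q)\in\Theta$. Let $\mathcal E_N$ be the set of links under which
$$\Pr\big[\rho\{\widehat\psi_n,\psi(P)\}\le\eta\big]\ge\tfrac23\quad\text{for all }n\ge N.\tag{8}$$
These sets are closed, and by consistency they cover the space of links. By Baire's theorem, some $\mathcal E_N$ contains a ball of radius $2r$ around a member $(\kappa,e)$ of the countable family. Choose a template $\tau=(\kappa,e,\lambda)$ with $\lambda<r$.

**Step 2: imitating every nearby conditional law.** We claim that whenever $q'\in\mathcal Q$ and $\|q'-q\|_1<c^2r/4$, there is a $\theta$ for which (8) holds under $Q_\tau(f,q',\theta)$.

Put $\Delta=q'-q$, and define
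$$s=\Delta^-+\alpha|\Delta|,\qquad s'=\Delta^++\alpha|\Delta|,\qquad q_0=q-s=q'-s'.$$
Then $q_0=\min(q,q')-\alpha|\Delta|\ge0$. Let $\varpi=1$ where $\Delta>0$, and $\varpi=e_*^2$ elsewhere. Direct calculation gives
$$\varpi s=e_*s',\qquad\int s\,\mu(dw\mid b)=\int s'\,\mu(dw\mid b).\tag{9}$$

Divide $J$ into $2j$ equal intervals. Let $J_j^+$ and $J_j^-$ be the unions of the odd and even ones. Write $J_j^\Delta$ for $J_j^+$ where $\Delta>0$ and for $J_j^-$ elsewhere. Define
$$\kappa_j=\frac{q_0}q\kappa+\frac sq\,\frac2\lambda\mathbf 1_{J_j^\Delta},\qquad e_j=e\mathbf 1_{J^c}+\mathbf 1_{J_j^+}+e_*^2\mathbf 1_{J_j^-}.$$
The propensity $e_j$ depends only on $(v,b)$, so this is a link. Moreover,
$$\|\kappa_j-\kappa\|_1\le2\int(s/q)\,d\mu\le4c^{-2}\|\Delta\|_1<r,\qquad\|e_j-e\|_1\le\lambda<r.$$
Thus (8) holds under $P$ with this link. The corresponding observed-data densities are
$$\begin{aligned}
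\delta=1:&\quad f\big\{q_0\kappa e+\varpi s\,(2/\lambda)\mathbf 1_{J_j^\Delta}\big\},\\
\delta=0:&\quad f\int\big\{q_0\kappa(1-e)+(1-\varpi)s\,(2/\lambda)\mathbf 1_{J_j^\Delta}\big\}\,\mu(dw\mid b).
\end{aligned}$$
They are bounded uniformly in $j$, and $2\cdot\mathbf 1_{J_j^\pm}$ converges weakly to $\mathbf 1_J$. By (9), their weak limit is the density of $Q_\tau(f,q',s'/q')$. Lemma A.1 proves the claim.

**Step 3: a countable cover.** Let $\tau$ be a template and $N$ an integer. Let $y$ belong to a countable dense subset of the target space, and let $G$ belong to a countable base of $\mathcal Q$. Define $F(\tau,N,y,G)$ as the set of $f'\in\mathcal F$ such that, for every $q'\in G$, some $\theta$ satisfies
$$Q_\tau(f',q',\theta)^n\big\{\rho(\widehat\psi_n,y)\le2\eta\big\}\ge\tfrac23\quad\text{for all }n\ge N.\tag{10}$$
By Steps 1 and 2, the countably many sets $F(\tau,N,y,G)\times G$ cover $\Theta$.

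Each $F(\tau,N,y,G)$ is weakly closed. Indeed, let $f_j$ in this set converge weakly to $f'$. Fix $q'\in G$, and choose $\theta_j$ satisfying (10) for $f_j$. Along a subsequence, $f_j\theta_j$ has a weak-$*$ limit in $L_\infty(\mu)$. This limit lies between $0$ and $f'$, so it equals $f'\theta$ for some $\theta\in[0,1]$. The densities (7) are linear in $(f,f\theta)$ with bounded coefficients. They therefore converge weakly, and Lemma A.1 gives (10) for $f'$.

Finally, let $P'=(f',q')\in\Theta$ lie in one of these product sets. Consistency under $Q_\tau(f',q',\theta)$, together with (10), forces $\rho\{\psi(P'),y\}\le2\eta$. This proves (4) with $4\eta$ in place of $\eta$, which suffices. □

### B.3 Proof of Corollary 1

*Proof.* When $f$ is fixed, the distance on $\mathcal Q$ is equivalent to total variation. Condition (4) then says that, for each $\eta$, $\Theta$ has a countable open cover on whose members $\psi$ has diameter at most $\eta$. Since $\mathcal Q$ is separable, this is equivalent to continuity, which proves (a). For (b), apply (a) to $\{P,P_1,P_2,\dots\}$ with $\mu=P$. □

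## C THE PROXIMAL MODEL

In Sections C.1 and C.2, fix a core as in Theorem 2(b), a polynomial nuisance $(\Gamma,e)$, and $t$ in the interior of $I$. Call the resulting law $P$. Constants may depend on these choices.

### C.1 Splitting the confounder

**Lemma C.1.** *For all small $\sigma>0$, there is a law $P_\sigma\in\mathcal M_{2k}$ with polynomial nuisance and causal mean $t$, such that:*

*(i) it has the same propensity and the same law of $(X,B)$ as $P$;*

*(ii) $\Delta_\sigma(w,x,b):=P_\sigma(w\mid x,b)-P(w\mid x,b)$ has $C^1$ norm $O(\sigma)$;*

*(iii) it has an outcome bridge $h_1$ with $C^1$ norm $O(1/\sigma)$, and a vector $g_0$ with norm $O(1/\sigma)$ such that $Ag_0(Z)$ has conditional mean one given the confounder.*

*Proof.* **Classes and outcomes.** Write $t=\mathbb E(AY)+\Pr(A=0)t_0$, with $t_0\in(0,1)$. Choose $0<m^{(0)}<m^{(1)}<1$ so that $t_0$ and every $m_{u,1}$ lie strictly between them. Put
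$$\alpha_{u,1}=\frac{m_{u,1}-m^{(0)}}{m^{(1)}-m^{(0)}},\qquad\alpha_{u,0}=\frac{t_0-m^{(0)}}{m^{(1)}-m^{(0)}}.$$
Split class $u$ into classes $(u,s)$, $s\in\{0,1\}$. Their joint probabilities with $A=a$ are
$$\pi_{u,1,a}=\pi_{u,a}\alpha_{u,a},\qquad\pi_{u,0,a}=\pi_{u,a}(1-\alpha_{u,a}).$$
Give class $(u,s)$ the outcome mean $m^{(s)}$ under treatment and $m_{u,0}$ under control. The mean of $Y(1)$ is unchanged among the treated and equals $t_0$ among the controls. Hence the causal mean is $t$.

**Treatment proxy.** In class $(u,s)$ and arm $a$, give $Z$ the law
$$\zeta_{u,a}+\sigma\phi_{u,s,a}/\pi_{u,s,a}.$$
The vectors $\phi_{u,s,a}\in\mathbb R^d$ have coordinate sum zero and are chosen as follows.

- For $a=0$, take $\phi_{u,0,0}=-\phi_{u,1,0}$. Choose the $k$ vectors $\phi_{u,1,0}$ independent modulo $\operatorname{span}_u\zeta_{u,0}$.
- For $a=1$, require $\sum_u\phi_{u,s,1}=0$ for each $s$. Choose the $2k-2$ vectors with $u<k$ independent modulo $\operatorname{span}_u\zeta_{u,1}$.

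These choices are possible because $d\ge3k-2\ge2k$. Subtracting a multiple of $\zeta_{1,a}$ makes a vector sum to zero without affecting independence modulo the span.

The outcome law does not depend on $s$ in arm 0, and it does not depend on $u$ in arm 1. The perturbations therefore cancel in the joint law of $(A,Z,Y)$, which is unchanged.

To check the rank, write
$$\sum_{u,s}v_{u,s}(\pi_{u,s,a}\zeta_{u,a}+\sigma\phi_{u,s,a})=\Lambda_av+\sigma\Phi_av.$$
The ranges of $\Lambda_a$ and $\Phi_a$ intersect only at zero. We show that their kernels do too. If $\Phi_0v=0$, then $v_{u,0}=v_{u,1}$ for every $u$, and $\Lambda_0v=0$ gives $v=0$. If $\Phi_1v=0$, then $v_{u,s}=v_s$ does not depend on $u$. In that case $\Lambda_1v=0$ gives
$$v_0+(v_1-v_0)\alpha_{u,1}=0\quad\text{for all }u.$$
Since $\alpha_{u,1}$ is not constant, again $v=0$. It follows that $\|\Lambda_av+\sigma\Phi_av\|\ge\sigma\|v\|/C$ for $\sigma\le1$.

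This proves linear independence. It also shows that the equations $(\Lambda_1+\sigma\Phi_1)^\top g_0=(\pi_{u,s,0}+\pi_{u,s,1})_{u,s}$ have a solution of norm $O(1/\sigma)$. That solution is the vector required in (iii).

**Outcome proxy.** The orthogonal complements of $\operatorname{span}_u\Gamma_u(x)$ form a vector bundle of rank $d-k\ge k$ over $[0,1]$. A bundle over an interval is trivial, so it has $k$ continuous, pointwise independent sections. Approximate them by polynomials and subtract multiples of $\Gamma_1(x)$. This gives polynomial vectors $\chi_u(x)$ with coordinate sum zero, such that the $2k$ vectors $\Gamma_u(x),\chi_u(x)$ are independent for every $x$.

In class $(u,s)$, give $W$ the law $\Gamma_u(x)+\sigma s\chi_u(x)$. These laws are linearly independent. Keep the propensity $e$. All probabilities are positive for small $\sigma$, so $P_\sigma\in\mathcal M_{2k}$ and (i) holds.

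The function $\Delta_\sigma$ is polynomial in $(\sigma,x)$ and vanishes at $\sigma=0$, which gives (ii). An outcome bridge is obtained by solving
$$\langle h_1(\cdot,x),\Gamma_u(x)\rangle=m^{(0)},\qquad\langle h_1(\cdot,x),\chi_u(x)\rangle=(m^{(1)}-m^{(0)})/\sigma.$$
The coefficient matrix is smooth, has full rank and does not depend on $\sigma$. Its pseudoinverse gives the bridge in (iii). □

### C.2 Imitating the split through missingness

For $\gamma\in[0,1)$, let $\mathcal N_\gamma$ be the set of $k$-class nuisances whose entries lie in the closure of the polynomials in the $\gamma$-Hölder norm. For $\gamma=0$ we use the supremum norm, so $\mathcal N_0$ contains all nuisances. Each $\mathcal N_\gamma$ is open in a closed affine subspace of a Banach space, and is therefore a Baire space. Polynomial nuisances are dense in it. It contains all Lipschitz nuisances, because Bernstein polynomials converge uniformly with bounded Lipschitz constants.

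**Lemma C.2.** *Let $\mathcal U$ be a neighborhood of $(\Gamma,e)$ in $\mathcal N_\gamma$. There is $r>0$ with the following property. For all small $\sigma$, all integers $K\ge1$ with $\sqrt\sigma K^\gamma\le r$, and all $n$, the law of $n$ observed records from $P_\sigma$ is within total variation $2n^2/K$ of a finite mixture of $n$-record laws. Every component of the mixture has the original $k$-class core and a nuisance in $\mathcal U$.*

*Proof.* For $i=0,\dots,K$, let
$$\omega_i(x)=\cos\{\pi(Kx-i)/2\}\,\mathbf 1\{|Kx-i|\le1\}.$$
Then $\sum_i\omega_i^2=1$ on $[0,1]$. For independent uniform signs $\xi_{i,l}$, $l<d$, put $R_l=\sum_i\xi_{i,l}\omega_i$. We have
$$\mathbb E_\xi R_l(x)=0,\qquad\mathbb E_\xi R_l(x)R_{l'}(x)=\mathbf 1\{l=l'\}.$$
Also, $|R_l|\le2$, and $R_l$ has Lipschitz constant at most $\pi K$. Its $\gamma$-Hölder norm is thus $O(K^\gamma)$.

Let $\iota_l(w)=\mathbf 1\{w=l\}-\mathbf 1\{w=d\}$, and define
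$$\Gamma_u^\xi(x)=\Gamma_u(x)+\sqrt\sigma\sum_{l<d}R_l(x)\iota_l,\qquad e^\xi(x,b)=e(x,b)\Big\{1+\frac1{\sqrt\sigma}\sum_{l<d}R_l(x)\Delta_\sigma(l,x,b)\Big\}.$$
By Lemma C.1(ii), this pair is within $C\sqrt\sigma K^\gamma$ of $(\Gamma,e)$ for every $\xi$. It belongs to $\mathcal U$ if $r$ is small enough.

Let $P^\xi$ have the original core and this nuisance. The perturbation of $\Gamma_u$ does not depend on $u$, so
$$P^\xi(w\mid x,b)=P(w\mid x,b)+\sqrt\sigma\sum_{l<d}R_l(x)\iota_l(w).$$
Since $\sum_w\Delta_\sigma(w,x,b)=0$, we obtain
$$\mathbb E_\xi\{e^\xi P^\xi(w\mid x,b)\}=e\,P_\sigma(w\mid x,b),\qquad\mathbb E_\xi(1-e^\xi)=1-e.\tag{11}$$

The variables $(X_i,B_i)_{i\le n}$ have the same law under $P_\sigma$ and every $P^\xi$. With probability at least $1-2n^2/K$, no two $X_i$ are within $2/K$ of each other. On this event, the conditional laws of different records involve disjoint sets of signs. The average of their product is then the product of their averages. By (11), this is the conditional law under $P_\sigma$. □

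### C.3 The complete-data estimator

*Proof of Theorem 2(a) and Equation (6).* Fix any law in $\mathcal M$. Independence of the $\zeta_{u,1}$ gives a vector $g_0$ with $\mathbb E\{Ag_0(Z)\mid U\}=1$. Since $(W,X)\perp\!\!\!\perp(A,Z)\mid U$, we have $\Psi(g_0)=0$. Put $M_0=1+\|g_0\|_\infty$ and $\lambda_n=n^{-1/4}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the following event has probability tending to one, uniformly over $\mathcal M$: for all $g$,
$$\|\widehat\Psi(g)-\Psi(g)\|_\infty\le\lambda_n(1+\|g\|_\infty),\qquad|(\mathbb P_n-\mathbb E)\{AYg(Z)\}|\le\lambda_n\|g\|_\infty.$$
On this event, the objective in (2) is at most $2\lambda_nM_0$ at $g_0$. Hence $\|\widehat g\|_\infty\le2M_0$ and $\|\Psi(\widehat g)\|_\infty\le5\lambda_nM_0$.

Let $h_1$ be a continuous outcome bridge. For every $g$, the bridge equation and (1) give
$$\mathbb E\{AYg(Z)\}-\beta=\mathbb E\big[\{Ag(Z)-1\}h_1(W,X)\big].$$
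For a $C^1$ function $h$, integration by parts in $x$ gives
$$\big|\mathbb E[\{Ag(Z)-1\}h(W,X)]\big|\le d\,\|h\|_{C^1}\|\Psi(g)\|_\infty.$$
Combining these bounds yields
$$|\widehat\beta_{\rm full}-\beta|\le M_0\big\{2\lambda_n+5d\lambda_n\|h\|_{C^1}+3\|h-h_1\|_\infty\big\}.\tag{12}$$
Let $n\to\infty$, and then let $h\to h_1$ uniformly. This proves Theorem 2(a). For $P_\sigma$, take $h=h_1$ in (12) and use Lemma C.1(iii) to obtain (6). □

### C.4 The lower bounds

*Proof of Theorem 2(b).* For a rational $t$ in the interior of $I$ and integers $l,N\ge2$, let $\mathcal E_{t,l,N}\subseteq\mathcal N_0$ be the set of nuisances under which
$$\Pr\big(|\widehat\beta_n-t|<1/l\big)\le1-1/l\quad\text{for all }n\ge N.\tag{13}$$
This set is closed.

Suppose it has an interior point. It then contains a neighborhood of a polynomial nuisance. Apply Lemmas C.1 and C.2 there, with $\gamma=0$ and one sufficiently small $\sigma$. Inequality (13) is preserved by mixtures. For each $n$, letting $K\to\infty$ shows that it also holds under $P_\sigma$. But $P_\sigma\in\mathcal M_{2k}$ has a polynomial nuisance and causal mean $t$. This contradicts consistency.

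The countably many sets $\mathcal E_{t,l,N}$ are therefore nowhere dense. Take a nuisance outside their union, and any $t\in I$. Choose rationals $t_l\to t$ in the interior of $I$. There is an increasing sequence $n_l$ such that
$$\Pr\big(|\widehat\beta_{n_l}-t_l|<1/l\big)>1-1/l.$$
Thus $\widehat\beta_{n_l}\to t$ in probability.

Finally, a comeager subset of $\mathcal N_0$ is nonempty, and $I$ has positive length. Taking $k=2$ gives the last assertion of the theorem. □

*Proof of Theorem 3.* Put $\eta=|t-\beta|/2$. For each $N$, consider the nuisances in $\mathcal N_\gamma$ under which
$$\Pr\big(|\widehat\beta_n-\beta|<\eta\big)\ge\tfrac34\quad\text{for all }n\ge N.$$
These closed sets cover $\mathcal N_\gamma$. By Baire's theorem, one of them contains a neighborhood of a polynomial nuisance.

Construct $P_\sigma$ at that nuisance. For small $\sigma$, apply Lemma C.2 with $K=\lfloor(r/\sqrt\sigma)^{1/\gamma}\rfloor$. Whenever $N\le n\le\sqrt{K/8}$,
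$$P_\sigma\big(|\widehat\beta_n-\beta|<\eta\big)\ge\tfrac34-\tfrac14=\tfrac12.$$
On this event, $|\widehat\beta_n-t|>\eta$. Since $\sqrt K$ has order $\sigma^{-1/(4\gamma)}$, this proves (5). Equation (6) was proved in Section C.3. □

## D CONSISTENCY WITH ADDITIONAL INFORMATION

### D.1 Proof of Theorem 4(a)

*Proof.* Condition on $\widehat e$, and put $\bar e=\max(\widehat e,\sqrt{r_n})$. By MAR, successive retained records are independent, with density proportional to $e/\bar e$ relative to the full-data law. Once $\sqrt{r_n}\le\varepsilon$,
$$\int|e/\bar e-1|\,dP_{L^+}\le r_n^{-1/2}\int|e-\widehat e|\,dP_{L^+}=O_p(\sqrt{r_n}).$$
Each retained record therefore has a law within $O_p(\sqrt{r_n})$ of the full-data law in total variation.

The retention probability is $\sqrt{r_n}\{1+o_p(1)\}$, and $n\sqrt{r_n}\ge\sqrt n$. With probability tending to one, at least $\lfloor r_n^{-1/4}\rfloor\le n^{1/4}$ records are retained. The first $\lfloor r_n^{-1/4}\rfloor$ of them can be coupled to a complete sample of the same size, with failure probability tending to zero. This size diverges, so consistency transfers.

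In $\mathcal M$, estimate $e$ by cell frequencies, using $\lfloor\sqrt n\rfloor$ equal bins for $X$ and each value of $B$. If $e$ is $\gamma$-Hölder, the $L_1$ error is $O_p(n^{-\gamma/2}+n^{-1/4})$. Thus (3) holds with $r_n=1/\log n$ for every $\gamma>0$. Apply the first assertion to $\widehat\beta_{\rm full}$. □

### D.2 Proof of Theorem 4(b)

*Proof.* Let $\widehat{\mathcal R}$ be the $\widehat P$-version of $\mathcal R$. Consider $\mathcal G_n$-step functions $h$ bounded by $M$. The first $l_n$ integrands in $\mathcal R(h)$ are uniformly bounded, and they vary on each cell of $\mathcal H_n$ by at most the mesh of the grid for $Y$. The remaining terms contribute $O(2^{-l_n})$. Proposition 1 therefore gives
$$\sup_h|\widehat{\mathcal R}(h)-\mathcal R(h)|+\sup_h\Big|\int h\,d\widehat P-\mathbb Eh\Big|\to0\quad\text{in probability}.\tag{14}$$
The functions $\mathbb E(h_1\mid\mathcal G_n)$ are feasible and converge to $h_1$ in $L_1$. Since $\mathcal R(h_1)=0$, minimality and (14) give $\mathcal R(\widehat h)\to0$ in probability.

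Now let $h^{(j)}$ be any deterministic sequence with $|h^{(j)}|\le M$ and $\mathcal R(h^{(j)})\to0$. Every subsequence has a further subsequence with a weak-$*$ limit $h$ in $L_\infty(P_{W,X})$. Each expectation in $\mathcal R$ is weak-$*$ continuous, so $\mathcal R(h)=0$. Since the $S_l$ form a generating algebra, $h$ is a bounded bridge. Equation (1) gives $\mathbb Eh=\beta$, and hence $\mathbb Eh^{(j)}\to\beta$.

Consequently, for each $\eta>0$ there is $\eta'>0$ such that $|h|\le M$ and $\mathcal R(h)<\eta'$ imply $|\mathbb Eh-\beta|<\eta$. Apply this to $\widehat h$ and use (14). □
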